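\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{que}{Question}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Coins}{\mathsf{Coins}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\mv}[1]{\mathsf{#1}}

\title{Playing repeated games with finitely many coin tosses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a game repeated $n$ times has an exact Nash equilibrium that can be
played with a finite supply of private fair coin tosses. Arthaud proved that
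the \emph{entropy} needed for an equilibrium is $O(1)$ or $\Omega(n)$. For
tosses the answer also depends on arithmetic.

Consider a two-player game with rational payoffs, outside one degenerate case.
Such an equilibrium exists for some $n$ if and only if the stage game has one,
or two conditions hold: some stage equilibrium pays a player more than her
minmax, and for all odd primes $p_1,p_2$ some rational stage equilibrium has no
factor $p_i$ in the denominators of player~$i$, for $i=1,2$. With any number of
players, we prove a similar local--global principle for equilibria that pay
everyone more than the minmax. When one of these can be played with coins, the
optimal number of tosses per round and the optimal entropy per round have the
same limit. Finally, the 0--1 law holds for tosses in every two-player game
with rational payoffs, but fails in general: a five-player game with integer
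payoffs needs $\Theta(\log n)$ tosses.
\end{abstract}

\tableofcontents

\section{Introduction}
A player who randomizes needs a source of randomness, and the simplest source
is a finite string of fair bits. Budinich and Fortnow~\cite{BF11} studied this
model for repeated matching pennies, where $n$ rounds take $n$ bits per player.
The extensions to general games measure Shannon entropy instead.
Hub\'a\v{c}ek, Naor and Ullman~\cite{HNU16} found classes of games that need
constant entropy on the equilibrium path and classes that need linear entropy.
Arthaud~\cite{Art23} characterized the constant-entropy games and proved that
there is no intermediate growth rate.

Arthaud converts entropy into bits with a sampler that halts almost surely and
uses few bits in expectation. In the worst case the two resources are very
different. A uniform choice among three actions has less than two bits of
entropy, and no finite number of fair tosses produces it. Moreover, every
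equilibrium of a finitely repeated game ends with an exact equilibrium of the
stage game. One might therefore expect a finite supply of coins to be useless
unless some stage equilibrium has dyadic probabilities. This turns out to be
false, which leads to three questions.

\begin{que}\label{q:exist}
Which repeated games have an exact equilibrium that can be played with finitely
many fair tosses?
\end{que}
\begin{que}\label{q:amount}
How does the number of tosses compare with the entropy?
\end{que}
\begin{que}\label{q:law}
Does the 0--1 law hold for tosses?
\end{que}

\subsection{Our results}
Call a stage game \emph{locally solvable} if, however we assign one odd prime
to each player, it has a rational equilibrium in which no player's prime
divides the denominators of her own probabilities.

\begin{thm}[Informal version of Theorem~\ref{thm:two}]
Let $G$ be a two-player game with rational payoffs. Assume that the minmax
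point is not both an equilibrium payoff and a boundary point of the feasible
set. Some repetition of $G$ has an equilibrium using finitely many tosses if
and only if $G$ has one, or $G$ is locally solvable and has an equilibrium
paying some player more than her minmax. In that case $O(1)$ tosses suffice if
$O(1)$ entropy does, and otherwise $\Theta(n)$ are needed.
\end{thm}

The excluded games are nongeneric. Example~\ref{exa:cycles} gives a game whose
minimal equilibria are uniform on $3$, $5$ and $7$ actions. No stage
equilibrium can be played with finitely many tosses, yet every long repetition
has an equilibrium using $O(1)$ tosses. If the block of five actions is
deleted, constant entropy still suffices, but no finite number of tosses does,
at any horizon.

\paragraph{Any number of players}
An equilibrium is \emph{rewarding} if it pays every player more than her minmax
on average. For these equilibria, Question~\ref{q:exist} can be settled by
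forbidding one prime per player at a time.

\begin{thm}[Informal version of Theorems~\ref{thm:global} and~\ref{thm:rate}]
Let $G$ be any finite game. Some repetition of $G$ has a rewarding equilibrium
using finitely many tosses if and only if, for each assignment of odd primes to
the players, some repetition has a rewarding rational equilibrium whose
denominators avoid them. In that case the optimal number of tosses per round
and the optimal entropy per round converge to the same constant, given by a
formula in the stage game.
\end{thm}

\paragraph{The 0--1 law}
The answer to Question~\ref{q:law} depends on the number of players.

\begin{thm}[Informal version of Theorems~\ref{thm:law} and~\ref{thm:log}]
In every two-player game with rational payoffs, the number of tosses needed is
$O(1)$ or $\Omega(n)$, where the second case allows infinite values. There is a
five-player game with integer payoffs that needs $\Theta(\log n)$ tosses,
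although one roll of a three-sided die suffices at every horizon.
\end{thm}

We do not know whether the law holds with three or four players. With more than
two players, our existence criterion concerns only rewarding equilibria.

\paragraph{Roadmap}
Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:two},
\ref{sec:general} and~\ref{sec:log} state the results for two players, the
results for any number of players, and the counterexample.
Appendices~\ref{app:tech} and~\ref{app:tools} develop the tools. The general
theorems are proved in Appendix~\ref{app:general} and applied to two players in
Appendix~\ref{app:two}. Appendix~\ref{app:log} analyzes the counterexample.

\subsection{Our techniques: making dice from coins}
A player with $k$ coins starts with $2^k$ equally likely seeds, and each action
she takes tells the others that her seed lies in a smaller set. If the size of
that set is a multiple of $3$, she can now play a distribution that is exactly
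uniform on three actions from their point of view. She cannot make sure of
this. When a number prime to $p$ is split into parts, some part is again prime
to $p$. Following such parts to the last round shows that local solvability is
necessary.

For sufficiency, the players veto equilibria in turn. Suppose that three
equilibria have denominators $3$, $5$ and $7$. Since
\[
128=2\cdot 15+3\cdot 21+1\cdot 35,
\]
player~1 can use seven tosses to name two of them so that she is able to play
either. Player~2 then names one of the two that she is able to play, using
$8=3+5$, $16=9+7$ or $32=25+7$.

Each player must be exactly indifferent between her announcements. We encode
messages in the order of pure actions, which does not affect payoffs. We then
replace every rejected equilibrium by a deterministic sequence with the same
action frequencies, so that all outcomes of the veto pay the same.

An equilibrium that pays only the minmax cannot deter deviations during these
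phases. To handle it we use rejection sampling with incentives. A player either
obtains the die needed for a better equilibrium or aborts, and pure rounds use
up exactly her gain from continuing. The counterexample exploits the same need
for indifference: it forces a prize of order $n$ to be awarded with positive
but very small probability.

\subsection{Further related work}
\paragraph{Denominators of equilibria}
Orzech and Rinard~\cite{OR23} measure a mixed strategy by its common
denominator and bound this quantity in one-shot games. Their imitation games
with prime-indexed blocks are relatives of Example~\ref{exa:cycles}. Halpern
and Pass~\cite{HP15} use rock-paper-scissors to show that equilibria may not
exist when randomization is costly. Dyadic points of polyhedra are studied by
Abdi, Cornu\'ejols, Guenin and Tun\c{c}el~\cite{ACGT24}.

\paragraph{Tiling boxes}
The veto procedure cuts the product of the players' seed sets into bricks whose
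sides are denominators. Divisibility criteria for tiling large boxes go back to
Katona and Sz\'asz~\cite{KS71} and Barnes~\cite{Bar82}. Labrousse and
Ram\'irez Alfons\'in~\cite{LR10} construct tilings from Frobenius numbers, and
Lemma~\ref{lmm:veto} is a stacking argument of this known type. The failure of
two denominators parallels the two-brick theorem of Bower and
Michael~\cite{BM04}. What we add is the connection with equilibria and the
incentives to carry out the cuts.

\paragraph{Punishing with bounded entropy}
Ending a deterministic phase with rewarding equilibria is the method of
Beno\^it and Krishna~\cite{BK87}, also used in~\cite{HNU16,Art23}. The
punishment levels in our rate formula come from the zero-sum theory of Neyman
and Okada~\cite{NO00} and Gossner and Vieille~\cite{GV02}. Valizadeh and
Gohari~\cite{VG19} apply source simulation to that theory. Once existence is
settled, Theorem~\ref{thm:rate} follows by combining these ideas.

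\section{Preliminaries}\label{sec:prelim}
The stage game $G$ has players $1,\dots,m$, finite action sets $S_i$ with
$|S_i|\ge2$, and payoffs $u_i$ on $S=\prod_iS_i$. Payoffs lie in $[0,1]$ unless
we say otherwise. For a mixed profile $x$ put
$b_i(x)=\max_{a\in S_i}u_i(a,x_{-i})$. The \textbf{minmax} and \textbf{pure
minmax} are
\[
\tv_i=\min_x b_i(x),\qquad v_i=\min_{s\in S}b_i(s).
\]
The \textbf{feasible set} $F$ is the convex hull of $u(S)$. Inequalities
between vectors, strict or weak, hold in every coordinate.

In the repeated game $G^n$, realized actions are public. We use behavior
strategies and write $\sigma(h)$ for the stage profile played after history
$h$. \emph{Equilibrium} means exact Nash equilibrium against arbitrary
deviations. A \emph{play} is a history of length $n$, and a history is
\emph{on path} if it has positive probability. We write $U$ for the total
expected payoff of a profile or of a sequence of pure profiles.

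\begin{defi}
The \textbf{surplus} of a profile $\sigma$ of $G^n$ is
$w(\sigma)=U(\sigma)-n\tv$. An equilibrium \textbf{rewards} player $i$ if
$w_i(\sigma)>0$. It is \textbf{rewarding} if it rewards every player.
\end{defi}

Let $\sigma$ be an equilibrium and $h$ an on-path history. The continuation of
$\sigma$ at $h$ is an equilibrium, whose surplus we denote by $w(h)$; this is
$0$ if $h$ is a play. For shorter $h$, a player can best respond in every
remaining round, and each action in her support is optimal. Thus
\begin{align}
w_i(h)&\ge b_i(\sigma(h))-\tv_i\ge0,\label{eq:ir}\\
w_i(h)&=u_i(a,\sigma_{-i}(h))-\tv_i+
\E_{s_{-i}\sim\sigma_{-i}(h)}\,w_i\bigl(h\cdot(a,s_{-i})\bigr)
\quad\text{if }\sigma_i(h)(a)>0.\label{eq:indiff}
\end{align}
Equilibria played one after another, each ignoring the earlier ones, form an
equilibrium. We write $\sigma^K$ for $K$ consecutive copies of $\sigma$, and
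likewise for pure sequences.

Let $\Hs$ be Shannon entropy in bits. As in~\cite{HNU16,Art23}, the entropy of
$\sigma_i$ is the largest sum of $\Hs(\sigma_i(h))$ over the proper prefixes
$h$ of a play, on path or not. Let $\Ent(n)$ be the infimum, over equilibria of
$G^n$, of the sum of the players' entropies.

\subsection{Computational model}
A \textbf{$k$-coin strategy} selects a pure strategy of $G^n$ as a function of
a private uniform seed in $\{0,1\}^k$. The players' seeds are independent. The
\textbf{weight} of a history $h=(s^1,\dots,s^t)$, $t\le n$, under $\sigma_i$ is
\[
r_i(h)=\prod_{l=1}^t\sigma_i(s^1,\dots,s^{l-1})(s^l_i).
\]
The probability of $h$ is $\prod_ir_i(h)$.

\begin{lmm}\label{lmm:coins}
A behavior strategy is realization-equivalent to a $k$-coin strategy if and
only if all its weights are multiples of $2^{-k}$.
\end{lmm}
\begin{proof}
For a $k$-coin strategy, $2^kr_i(h)$ counts the seeds consistent with $h$.
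Conversely, assign all seeds to the empty history. Split the seeds assigned to
$h$ into parts of sizes $2^kr_i(h)\sigma_i(h)(a)$, $a\in S_i$. The seeds in
part $a$ play $a$ at $h$ and are assigned to every $h\cdot s$ with $s_i=a$.
\end{proof}

\begin{defi}
A profile $\sigma$ is \textbf{rational} if all its weights are. Its
\textbf{denominator} $d_i(\sigma)$ is then the least common denominator of
player $i$'s weights. It is \textbf{dyadic} if each $d_i(\sigma)$ is a power of
$2$. We let $\Coins(n)$ be the minimum of $\sum_i\log_2d_i(\sigma)$ over dyadic
equilibria of $G^n$, or $\infty$ if there is none.
\end{defi}

By Kuhn's theorem and Lemma~\ref{lmm:coins}, $\Coins(n)$ is the least total
number of tosses with which an equilibrium can be played. With $\kappa$ tosses
in total, every on-path history has probability at least $2^{-\kappa}$. Note
that $d_i(\sigma^K)$ divides $d_i(\sigma)^K$. Asymptotic statements refer to
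all sufficiently large $n$, and $\Omega(n)$ allows the value $\infty$.

\begin{defi}
A \textbf{prime vector} is a tuple $p=(p_1,\dots,p_m)$ of odd primes, not
necessarily distinct. A rational profile $\sigma$ is \textbf{$p$-integral} if
$p_i\nmid d_i(\sigma)$ for all $i$. The game $G$ is \textbf{locally solvable}
if it has a $p$-integral stage equilibrium for every prime vector $p$.
\end{defi}

\section{Two-player games}\label{sec:two}
Call a two-player game \textbf{borderline} if $\tv$ is the payoff of a stage
equilibrium and lies on the boundary of $F$ in $\R^2$. The results of this
section are proved in Appendix~\ref{app:two}.

\begin{thm}\label{thm:two}
Let $G$ be a two-player game with rational payoffs that is not borderline. Then
$\Coins(n)<\infty$ for some $n$ if and only if
\begin{itemize}
\item $G$ has a dyadic equilibrium, or
\item $G$ is locally solvable and has an equilibrium that rewards a player.
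\end{itemize}
Suppose this holds. Then $\Coins(n)=O(1)$ if $G$ has a pure equilibrium, or has
both an equilibrium that rewards a player and a feasible payoff $z\ge v$.
Otherwise $\Coins(n)=\Theta(n)$.
\end{thm}

The condition separating $O(1)$ from $\Theta(n)$ is Arthaud's condition for
$\Ent(n)=O(1)$~\cite{Art23}.

\paragraph{Generic games}
Suppose that no player has two equal payoffs and that no three of the points
$u(s)$ are collinear. If there is a pure equilibrium, the conclusions of the
theorem are trivial. Otherwise both players mix in every equilibrium. Every
equilibrium payoff is then interior to $F$, so the game is not borderline.

\begin{prop}\label{prop:np}
Deciding whether a two-player game with rational payoffs satisfies one of the
two listed conditions of Theorem~\ref{thm:two} is in \textsf{NP}.
\end{prop}

\paragraph{The 0--1 law}
We have no criterion in terms of the stage game alone that covers all
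borderline games. The next theorem does include them.

\begin{thm}\label{thm:law}
Let $G$ be any two-player game with rational payoffs. Then $\Coins(n)=O(1)$ if
and only if $G$ has a pure equilibrium or both of the following hold:
\begin{itemize}
\item there is a feasible payoff $z\ge v$;
\item for every prime vector $p$, some $G^n$ has a $p$-integral equilibrium
that rewards a player.
\end{itemize}
In all other cases $\Coins(n)=\Omega(n)$.
\end{thm}

\section{General case}\label{sec:general}
The two theorems of this section are proved in Appendix~\ref{app:general}.

\begin{thm}[Local--global principle]\label{thm:global}
For every finite game $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some $G^n$ has a rewarding dyadic equilibrium.
\item[(b)] For every prime vector $p$, some $G^n$ has a rewarding $p$-integral
equilibrium.
\end{enumerate}
Suppose also that payoffs are rational, and that every stage equilibrium is
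rewarding or has its payoff in the interior of $F$ in $\R^m$. Then they are
equivalent to:
\begin{enumerate}
\item[(c)] $G$ is locally solvable and some $G^n$ has a rewarding rational
equilibrium.
\end{enumerate}
\end{thm}

\paragraph{The number of tosses}
Let $D_j\subset\R^m\times\R$ be the convex hull of the points
$(\Hs(x_1),\dots,\Hs(x_m);b_j(x))$, where $x$ ranges over mixed stage profiles.
It is compact. For $R\in\R_{\ge0}^m$ define
\begin{align*}
V_j(R)&=\min\{\beta:(\eta;\beta)\in D_j,\ \eta_i\le R_i\text{ for all }i\ne j\},\\
R(G)&=\inf\Bigl\{\sum\nolimits_iR_i: z\ge V(R)\text{ for some }z\in F\Bigr\}.
\end{align*}
The number $R(G)$ is finite, since $V(R)=\tv$ for large $R$.

\begin{thm}\label{thm:rate}
Suppose that some repetition of $G$ has a rewarding dyadic equilibrium. Then
\[
\lim_{n\to\infty}\frac{\Coins(n)}n=\lim_{n\to\infty}\frac{\Ent(n)}n=R(G).
\]
If there is a feasible $z\ge v$, then $\Coins(n)=O(1)$. Otherwise $R(G)>0$.
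\end{thm}

\begin{exa}\label{exa:cycles}
Fix odd integers $c_1,\dots,c_N\ge3$, with $N\ge2$. Each player picks a point
in the disjoint union of the cycles $\Z/c_k\Z$. Let $c(a)$ be the length of the
cycle containing $a$. Player $i<m$ earns $c(s_i)$ if $s_i=s_{i+1}$, player $m$
earns $c(s_m)$ if $s_m=s_1+1$, and all other payoffs are $0$.

Best responses always earn a positive amount. So the supports of an equilibrium
satisfy $T_1\subseteq\dots\subseteq T_m\subseteq T_1+1$, and all equal one
union of cycles, say $q$ of them. Indifference gives $x_i(a)=1/(q\,c(a))$ on
the support, with payoff $1/q$. Conversely, these profiles are equilibria. The
minmax is $1/N$, so the single-cycle equilibria are rewarding. The denominator
of any equilibrium is a multiple of some $c_k$.

By Theorem~\ref{thm:global} and Lemma~\ref{lmm:unit}, a dyadic equilibrium
exists at some horizon if and only if no set of at most $m$ primes contains a
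divisor of every $c_k$. For pairwise coprime lengths this means $N\ge m+1$.

Next, $v_i=\min_kc_k$. At most $m-1$ players are paid at once, and any $m-1$ of
them can be paid $\max_kc_k$. So a feasible $z\ge v$ exists exactly when
$(m-1)\max_kc_k\ge m\min_kc_k$. For $m=2$, with the entropies
from~\cite{Art23}, we get:
\begin{center}
\begin{tabular}{c|c|c}
cycle lengths & $\Ent(n)$ & $\Coins(n)$\\\hline
$3,7$ & $O(1)$ & $\infty$ for every $n$\\
$3,5,7$ & $O(1)$ & $O(1)$\\
$5,7,9$ & $\Theta(n)$ & $\Theta(n)$
\end{tabular}
\end{center}
In all three games $\Coins(1)=\infty$.
\end{exa}

\section{Failure of the 0--1 law}\label{sec:log}
Arthaud's proof cuts rewarding continuations out of an equilibrium and reuses
them. A continuation of a dyadic equilibrium need not be dyadic, so this step
is unavailable for coins. The following theorem, proved in
Appendix~\ref{app:log}, shows that the conclusion fails as well.

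\begin{thm}\label{thm:log}
There is a five-player game with integer payoffs for which $\Coins(n)$ is
finite for all $n$ and $\Coins(n)=\Theta(\log n)$. At every horizon it has an
equilibrium whose only randomization is one choice with probabilities
$(1/3,2/3)$.
\end{thm}

\appendix
\section{Technical lemmas}\label{app:tech}
\begin{lmm}[Veto procedure]\label{lmm:veto}
Let $d^1,\dots,d^N$ be $m$-tuples of odd positive integers. Suppose that for
every prime vector $p$ some $k$ satisfies $p_i\nmid d^k_i$ for all $i$. Put
$I_0=\{1,\dots,N\}$. Then players $i=1,\dots,m$ can in turn draw nonempty sets
$I_i\subseteq I_{i-1}$ so that
\[
\Pr(I_i\mid I_{i-1})\in d_i^k\,\Z[1/2]\qquad\text{for every }k\in I_i.
\]
\end{lmm}
\begin{proof}
Call $I$ \emph{$i$-good} if for all odd primes $p_{i+1},\dots,p_m$ some
$k\in I$ has $p_j\nmid d_j^k$ for all $j>i$. Such a set is nonempty, and $I_0$
is $0$-good.

If $I_{i-1}$ is $(i-1)$-good, then $J(q)=\{k\in I_{i-1}:q\nmid d_i^k\}$ is
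$i$-good for each odd prime $q$. For each of the finitely many sets $J$ of this
form put $a_J=\prod_{k\in J}d_i^k$. These numbers are odd and
$q\nmid a_{J(q)}$, so their greatest common divisor is $1$. Every large integer
is therefore a nonnegative integer combination of them. Write
$2^l=\sum_Jc_Ja_J$ in this way, and draw $I_i=J$ with probability
$c_Ja_J/2^l$.
\end{proof}

The next lemma is from~\cite{Art23}. We include a short proof.

\begin{lmm}\label{lmm:schedule}
For every $z\in F$ and every $L$ there is a sequence of $L$ pure profiles whose
last $l$ terms pay each player $j$ at least $lz_j-|S|$, for all $l\le L$.
\end{lmm}
\begin{proof}
Write $z=\sum_s\gamma_su(s)$ as a convex combination and build the sequence
backwards. Let $a_s$ count the occurrences of $s$ among the last $l$ terms.
Some $s$ has $a_s\le l\gamma_s$; prepend it. This maintains
$a_s\le l\gamma_s+1$ for all $s$. Hence
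$\sum_s(l\gamma_s-a_s)^+=\sum_s(a_s-l\gamma_s)^+\le|S|$.
\end{proof}

\section{Playing with coins: proofs of the tools}\label{app:tools}
\subsection{Tools for sufficient conditions}
\begin{lmm}[Openings]\label{lmm:open}
Let $\omega$ be a profile of $G^L$, and for each on-path play
$h=(s^1,\dots,s^L)$ of $\omega$ let $\tau_h$ be an equilibrium of $G^{n-L}$.
Suppose that $U(h)+U(\tau_h)$ does not depend on $h$, and that
\[
\sum_{l=t}^L\bigl(u_j(s^l)-\tv_j\bigr)+w_j(\tau_h)\ge2
\qquad\text{for all such $h$, all $t\le L$ and all $j$}.
\]
Then some equilibrium of $G^n$ follows $\omega$ and then $\tau_h$, and uses
only dyadic stage profiles after a history that is off the path of $\omega$.
\end{lmm}
\begin{proof}
By continuity there are dyadic stage profiles $x^j$ with
$b_j(x^j)\le\tv_j+1/n$. When play first leaves the path of $\omega$, choose a
player $j$ who left her support and play $x^j$ until the end. From the round in
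which she leaves, her surplus is at most $2$, so leaving is not profitable. If
she stays within her supports for $L$ rounds, she reaches some $\tau_h$ and
earns at most the common value $U_j(h)+U_j(\tau_h)$.
\end{proof}

The following step adapts Arthaud's two-player construction.

\begin{lmm}\label{lmm:both}
Let $G$ be a two-player game without a pure equilibrium, and let $\tau$ be a
rational equilibrium of a repetition of $G$ that rewards a player. Then some
repetition has a rewarding rational equilibrium $\rho$ such that every odd
prime factor of $d_i(\rho)$ divides $d_i(\tau)$, for $i=1,2$.
\end{lmm}
\begin{proof}
Say $\tau$ rewards player~2, and let $s$ maximize $u_1$. If $u_1(s)=\tv_1$, a
pure best response of player~1 to the uniform strategy earns her maximum
against every action. Together with a best response to it, this gives a pure
equilibrium. Hence $u_1(s)>\tv_1$.

Play $s$ and then $\tau^K$, where $Kw_2(\tau)\ge3$. In the first round, ignore
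deviations of player~1 and punish those of player~2 as in
Lemma~\ref{lmm:open}. This is a rewarding equilibrium with the required
denominators.
\end{proof}

Given a stage equilibrium $e$, say that a profile $\rho$ of $G^n$
\textbf{beats} $e$ if $U(\rho)>n\,u(e)$. An equilibrium that beats $e$ is
rewarding.

\begin{lmm}[Rejection sampling]\label{lmm:reject}
Let $G$ have rational payoffs, let $e$ be a rational stage equilibrium, and let
$\rho$ be a rational equilibrium that beats $e$. Fix a player $i$ and a prime
$q\nmid d_i(e)$. Suppose that some $z\in F$ has $z_i<u_i(e)$ and $z_j>u_j(e)$
for all $j\ne i$. Then some rational equilibrium $\rho'$ beats $e$ and
satisfies $q\nmid d_i(\rho')$, while for $j\ne i$ every prime factor of
$d_j(\rho')$ divides $d_j(\rho)d_j(e)$.
\end{lmm}
\begin{proof}
Shift and rescale so that $u(e)=0$ and all payoffs are integers in $[-M,M]$.
Approximating $z$ by a rational convex combination gives a sequence $Z$ of pure
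profiles with $U_i(Z)<0$ and $U_j(Z)>0$ for $j\ne i$. Let $s^+$ maximize $u_i$
and let $s$ minimize it, so that $u_i(s^+)\ge1$ and $u_i(s)\le-1$. Since $s_i$
is a worst response to $s_{-i}$, there is a best response $a\ne s_i$. Put
$s'=(a,s_{-i})$ and $\beta=u_i(s')$.

Let $\alpha\ge M(|Z|+2)$ and $\gamma$ be positive multiples of the numerator of
$U_i(\rho)$. Define the integer $K$ by
\begin{equation}\label{eq:burn}
K\,U_i(\rho)=\alpha|u_i(s)|+\gamma|U_i(Z)|.
\end{equation}
We fix $\alpha$ and take $\gamma$ large. The main line of $\rho'$ is
\[
(s^+)^{M+1},\quad s^\alpha,\quad s',\quad Z^\gamma,\quad\rho^K.
\]
In the first round of $s^\alpha$, player $i$ plays $s_i$ with probability
$\theta=q^l/(q^l+1)\ge1/2$ and plays $a$ otherwise; $l\ge1$ is chosen below.
Deviations of $i$ in the first block are ignored. Any other departure from the
main line before $\rho^K$, including the draw of $a$, is followed by $e$ until
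the end. Such a departure yields at most $M$ from that round on.

\emph{Player $i$.} She best responds in the first block. In the first round of
$s^\alpha$, continuing yields exactly $\beta$ by~\eqref{eq:burn}. The action
$a$ also yields $\beta$, and no action yields more. Later in that block,
continuing yields more than $\beta$ and departing at most $\beta$. At $s'$
continuing yields at least $\alpha-M\ge M$, and during $Z^\gamma$ at least
$\alpha-M|Z|\ge M$. Her total payoff is $(M+1)u_i(s^+)+\beta>0$.

\emph{Players $j\ne i$.} In every round of the main line before $\rho^K$,
continuing yields at least
\[
\tfrac12K\,U_j(\rho)-M(M+\alpha+|Z|+2),
\]
which exceeds $M$ for large $\gamma$. So $\rho'$ is an equilibrium that beats
$e$.

\emph{Denominators.} The weights of $j\ne i$ are products of weights of $e$ or
of $\rho$. Those of $i$ are such products multiplied by $1$, $\theta$ or
$1-\theta$, and weights of $\rho^K$ occur only multiplied by $\theta$. For
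large $l$, none of their denominators is divisible by $q$.
\end{proof}

\subsection{Tools for necessary conditions}
Write $\nu_q$ for the $q$-adic valuation, with $\nu_q(0)=\infty$.

\begin{lmm}\label{lmm:unit}
Let $\sigma$ be a dyadic equilibrium and $p$ a prime vector. There is an
on-path play all of whose prefixes $h$ satisfy $\nu_{p_i}(r_i(h))=0$ for all
$i$. The continuations at these prefixes are $p$-integral equilibria. In
particular, $G$ is locally solvable.
\end{lmm}
\begin{proof}
The empty history has the property. If $h$ has it, write
$r_i(h)=\sum_ar_i(h)\sigma_i(h)(a)$. Each term is a weight, so it has
nonnegative valuation, and some term must have valuation $0$. Let every player
take such an action. The extended history is on path and has the property.

The weights of the continuation at $h$ are $r_i(h\cdot h')/r_i(h)$, which have
nonnegative $p_i$-adic valuation. The continuation in the last round is thus a
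$p$-integral stage equilibrium.
\end{proof}

\begin{lmm}[{\cite[Proposition~1]{HNU16}}]\label{lmm:neutral}
If no stage equilibrium rewards any player, then every equilibrium of $G^n$
plays a stage equilibrium at every on-path history.
\end{lmm}
\begin{proof}
We show by backward induction that also $w(h)=0$. If the on-path successors of
$h$ have zero surplus, then $w_i(h)=u_i(\sigma(h))-\tv_i$. By~\eqref{eq:ir},
$\sigma(h)$ is an equilibrium, so $w(h)=0$.
\end{proof}

\begin{lmm}\label{lmm:lower}
In every game, $\Coins(n)\ge nR(G)$ and $\Ent(n)\ge nR(G)$. Moreover, $R(G)=0$
if and only if there is a feasible $z\ge v$.
\end{lmm}
\begin{proof}
Let $\sigma$ be an equilibrium, and let player $j$ deviate to a pure stage best
response in every round. Denote the resulting random histories by
$h_0,\dots,h_n$. Then $U_j(\sigma)\ge\sum_{t<n}\E\,b_j(\sigma(h_t))$. For
$i\ne j$,
\[
\sum_{t<n}\E\,\Hs(\sigma_i(h_t))=\E\bigl[-\log_2r_i(h_n)\bigr].
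\]
The left side is at most the entropy of $\sigma_i$. If $\sigma$ is dyadic, the
right side is at most $\log_2d_i(\sigma)$. Let $nR_i$ be the bound in question.
Averaging over rounds and histories gives a point of $D_j$, which shows that
$U_j(\sigma)/n\ge V_j(R)$. Since $U(\sigma)/n\in F$, we get
$\sum_iR_i\ge R(G)$.

Finally $V(0)=v$, and the infimum defining $R(G)$ is attained because $F$ and
the $D_j$ are compact.
\end{proof}

\section{General case proofs}\label{app:general}
\subsection{The local--global principle}
\begin{proof}[Proof of Theorem~\ref{thm:global}]
A dyadic profile is $p$-integral for every $p$, so (a) implies (b). By
Lemma~\ref{lmm:unit}, (a) also implies (c).

\medskip\noindent\emph{(b) implies (a).}
The set of odd primes is quasi-compact in the cofinite topology, and hence so
is its $m$-th power. A rational profile is $p$-integral for an open set of
vectors $p$. So there are finitely many rewarding rational equilibria
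$\rho_1,\dots,\rho_N$ such that for each $p$ one of them is $p$-integral.

Replacing them by suitable powers, we may assume that they have a common length
$\ell$, and that in each of them the expected number of occurrences of each
$s\in S$ is an integer. Let $Z_k$ be a pure sequence with the same numbers of
occurrences as $\rho_k$. It has length $\ell$, and $U(Z_k)=U(\rho_k)$. Put
$\delta=\min_{j,k}w_j(\rho_k)>0$ and choose $K$ with
\[
K\delta\ge\ell+2mN+2.
\]
Apply Lemma~\ref{lmm:veto} with $d_i^k$ equal to the odd part of
$d_i(\rho_k)^K$. Fix $s\in S$ and, for each $i$, a profile $s^{(i)}$ differing
from $s$ in coordinate $i$ only. Play has three phases.
\begin{enumerate}
\item For $i=1,\dots,m$, player $i$ draws $I_i$ and announces it as $N$ bits.
The bit $0$ is the pair of rounds $(s,s^{(i)})$, and the bit $1$ is
$(s^{(i)},s)$. Let $k=\min I_m$.
\item For each $k'\ne k$, the players play the pure sequence $Z_{k'}^K$.
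\item They play the equilibrium $\rho_k^K$.
\end{enumerate}
We apply Lemma~\ref{lmm:open} with the first two phases as the opening. The
payoff of the first phase does not depend on the announcements. The other two
together pay $K\sum_{k'}U(\rho_{k'})$, whatever $k$ is. Each round contributes
surplus at least $-1$, and each complete copy of a $Z_{k'}$ contributes
positive surplus. So the surplus remaining at any round of the opening is at
least $K\delta-\ell-2mN\ge2$. We obtain a rewarding equilibrium.

It remains to check the weights. Along the opening, each weight of player $i$
is $0$, $1$ or a sum of probabilities $\Pr(I_i\mid I_{i-1})$, and so is dyadic.
Punishments multiply such weights by dyadic numbers. In the third phase, her
weights are $\Pr(I_i\mid I_{i-1})$ times weights of $\rho_k^K$. Since
$k\in I_i$, the first factor lies in $d_i^k\,\Z[1/2]$, and the product is
dyadic.

\medskip\noindent\emph{(c) implies (b), under the additional assumptions.}
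Let $\rho$ be a rewarding rational equilibrium. Fix $p$ and a $p$-integral
stage equilibrium $e$. If $e$ is rewarding we are done. Otherwise $u(e)$ is
interior to $F$, so some pure sequence $Z$ has $U(Z)>|Z|u(e)\ge|Z|\tv$. Choose
$K$ with $Kw_j(\rho)\ge|Z|+2$ for all $j$. By Lemma~\ref{lmm:open}, $Z^\gamma$
followed by $\rho^K$ extends to a rational equilibrium, which beats $e$ for
large $\gamma$.

Now apply Lemma~\ref{lmm:reject} for $i=1,\dots,m$ in turn, with $q=p_i$. The
required points $z$ exist because $u(e)$ is interior. Since $p_i\nmid d_i(e)$,
later steps do not bring $p_i$ back into player $i$'s denominator. The result
is rewarding and $p$-integral.
\end{proof}

\subsection{The number of tosses}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lmm:lower}, only the upper bounds remain. Let $\rho$ be a
rewarding dyadic equilibrium of length $\ell$, and put
$\delta=\min_jw_j(\rho)$. Fix dyadic stage profiles $y^j$ with
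$b_j(y^j)\le\tv_j+\delta/(2\ell)$.

Let $z\in F$. Suppose that for each $j$ the other players have a punishment
that holds her to $lz_j+\Delta$ over its first $l$ rounds, for every $l\le n$.
Play the sequence of Lemma~\ref{lmm:schedule} for $n-K\ell$ rounds, and then
$\rho^K$. If $j$ is the first to deviate in the first phase, with ties broken
arbitrarily, punish her until that phase ends and then play $y^j$. She gains at
most $1+|S|+\Delta$ in the first phase and loses at least $K\delta/2$ in the
second. So we have an equilibrium for
\[
K=\lceil2(1+|S|+\Delta)/\delta\rceil,
\]
provided that $K\ell\le n$. If $z\ge v$, pure punishments give $\Delta=0$, and
$\Coins(n)=O(1)$.

In general, take a feasible $z\ge V(R)$ and a small $\varepsilon>0$. For each
$j$, the definition of $V_j$ gives a list of stage profiles $x^1,\dots,x^B$
with
\[
\sum_tb_j(x^t)\le B(z_j+\varepsilon),\qquad
\sum_t\Hs(x_i^t)\le B(R_i+\varepsilon)\quad(i\ne j).
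\]
Repeating the lists makes $B$ the same for all $j$ and as large as we wish.
Take $B\ge1/\varepsilon$ with $2^{-B\varepsilon}\le\varepsilon$.

Let $\mu_i=\bigotimes_tx_i^t$. By the law of large numbers, for large $B$ the
sequences of $\mu_i$-probability at least $2^{-B(R_i+2\varepsilon)}$ have total
mass at least $1-\varepsilon$. There are at most $2^{B(R_i+2\varepsilon)}$ of
them. Round their probabilities down to multiples of
$2^{-\lceil B(R_i+3\varepsilon)\rceil}$, and put all remaining mass on one
sequence. The resulting law $\mu_i'$ is within total variation distance
$2\varepsilon$ of $\mu_i$.

In each block of $B$ rounds of the punishment, each $i\ne j$ plays a fresh
sample of $\mu_i'$, and $j$ is prescribed a fixed action. Against the laws
$\mu_i$, any strategy of $j$ earns at most $B(z_j+\varepsilon)$ in a block.
Against the $\mu_i'$ it therefore earns at most $B(z_j+2m\varepsilon)$. We may
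take $\Delta=B+2m\varepsilon n$, so $K\ell\le n$ for small $\varepsilon$ and
large $n$. Player $i$ uses at most
\[
\lceil n/B\rceil\,\lceil B(R_i+3\varepsilon)\rceil+O(K)
\]
tosses, where the implied constant does not depend on $n$ or $\varepsilon$.
Hence $\limsup\Coins(n)/n\le\sum_iR_i+O(\varepsilon)$. Punishing with the $x^t$
themselves gives the same bound for $\Ent(n)/n$. Let $\varepsilon\to0$ and
minimize over $R$.
\end{proof}

\section{Two-player games proofs}\label{app:two}
Fix sets $T_i\subseteq S_i$. Consider the profiles in which each player $i$
uses only actions in $T_i$, and all actions in $T_i$ are best responses. With
rational payoffs they form a product $P_1\times P_2$ of rational polytopes,
which we call a \emph{cell} if it is nonempty. The set of stage equilibria is
the union of the cells, so rational equilibria are dense in it.

\subsection{The explicit criterion}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
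Let $\sigma$ be a dyadic equilibrium of $G^n$. By Lemma~\ref{lmm:unit}, $G$ is
locally solvable. If no stage equilibrium rewards a player, then
$\sigma(\emptyset)$ is a dyadic stage equilibrium by Lemma~\ref{lmm:neutral}.
This proves necessity, also for borderline games.

Now assume one of the two listed conditions. Either implies local solvability.
If $G$ has a pure equilibrium then $\Coins(n)=0$, so suppose it has none.

If no stage equilibrium rewards a player, then $G$ has a dyadic equilibrium,
and repeating it gives $\Coins(n)=O(n)$. By compactness there is $\lambda<1$
such that no stage equilibrium gives a pure profile probability above
$\lambda$. Lemma~\ref{lmm:neutral} yields $2^{-\Coins(n)}\le\lambda^n$, so
$\Coins(n)=\Theta(n)$.

Otherwise some rational stage equilibrium rewards a player, and
Lemma~\ref{lmm:both} gives a rewarding rational equilibrium $\rho$. Fix $p$ and
a $p$-integral stage equilibrium $e$. If $e$ rewards a player,
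Lemma~\ref{lmm:both} gives a rewarding $p$-integral equilibrium. If not, then
$u(e)=\tv$, so $\rho$ beats $e$. As $G$ is not borderline, $u(e)$ is interior
to $F$. Applying Lemma~\ref{lmm:reject} to player~1 with $p_1$, and then to
player~2 with $p_2$, again gives a rewarding $p$-integral equilibrium. Thus
condition (b) of Theorem~\ref{thm:global} holds, and Theorem~\ref{thm:rate}
completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
Let $P$ be a nonempty rational polytope with affine hull $\{x:Ax=c\}$. The
integers $d$ for which $Ay=dc$ has an integer solution form an ideal
$\delta(P)\Z$, with $\delta(P)\ge1$. Linear programming and the Hermite normal
form compute $\delta(P)$ in polynomial time. Any point of the affine hull can
be moved into the relative interior of $P$ by adding a dyadic combination of an
integer basis of $\ker A$. So $P$ has a point with denominator prime to an odd
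prime $q$ exactly when $q\nmid\delta(P)$. It has a dyadic point exactly when
$\delta(P)$ is a power of $2$ (compare~\cite{ACGT24}).

A single cell therefore certifies a dyadic equilibrium. Payoffs are affine on
a cell, so a vertex of a cell certifies an equilibrium that rewards a player.

Say that a cell \emph{covers} $p$ if $p_i\nmid\delta(P_i)$ for $i=1,2$. If $G$
is locally solvable, polynomially many cells cover all prime vectors. Start
with any cell. For each odd prime $q$ dividing its $\delta(P_1)$, add a cell
$P_1'\times P_2'$ with $q\nmid\delta(P_1')$. For each odd prime $q'$ dividing
$\delta(P_2')$, add a cell covering $(q,q')$. Do the same with the players
exchanged. The certificate lists these cells and the factorizations of their
numbers $\delta$. It suffices to test pairs drawn from the odd primes that
occur and one further odd prime.
\end{proof}

\subsection{The 0--1 law}
\begin{proof}[Proof of Theorem~\ref{thm:law}]
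We may assume that $G$ has no pure equilibrium. The two conditions imply
$\Coins(n)=O(1)$ by Lemma~\ref{lmm:both} and Theorems~\ref{thm:global}
and~\ref{thm:rate}. It remains to derive them from $\liminf\Coins(n)/n=0$.
Lemma~\ref{lmm:lower} gives the first. Suppose that the second fails for $p$,
so that every $p$-integral equilibrium has zero surplus.

Choose $c>0$ such that at each pure profile some player can gain at least $c$.
Let $\sigma$ be an equilibrium of $G^n$ using $\kappa$ tosses. Then $\kappa>0$,
and we may take $\eta=1-2^{-\kappa/n}$ as small as we wish. Consider the play
given by Lemma~\ref{lmm:unit}. All its prefixes have zero surplus, and its last
round provides a $p$-integral stage equilibrium $e$ with $u(e)=\tv$. The play
has probability at least $2^{-\kappa}$, so one of its steps, from $h$ to
$h\cdot s$, has conditional probability at least $1-\eta$. Put $x=\sigma(h)$.
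By~\eqref{eq:ir}, $b_i(x)=\tv_i$ for both players.

Say that player~1 can gain $c$ at $s$. Then $u_1(s_1,x_2)\le\tv_1-c+2\eta$,
and~\eqref{eq:indiff} gives
\[
\sum_{a:\,x_2(a)>0}x_2(a)\,w_1\bigl(h\cdot(s_1,a)\bigr)\ge c-2\eta.
\]
The term $a=s_2$ vanishes, and the other actions have total probability at most
$\eta$. So for some $a\ne s_2$ in the support of $x_2$, the continuation $\tau$
at $h\cdot(s_1,a)$ has $w_1(\tau)\ge c/\eta-2$. Equation~\eqref{eq:indiff} for
player~2 and action $a$ gives
\begin{equation}\label{eq:small}
(1-\eta)\,w_2(\tau)\le\tv_2-u_2(x_1,a),
\end{equation}
so $w_2(\tau)\le2$. Also $p_1\nmid d_1(\tau)$, because
$r_1(h\cdot(s_1,a))=r_1(h\cdot s)$.

\emph{Case 1: some $s'\in S$ has $u_2(s')<\tv_2$.} Fix an integer $D$,
depending only on $G$, with $D(\tv_2-u_2(s'))>2$. For small $\eta$ we have
$w_1(\tau)>D$. The average payoff $z$ of $\tau$ together with $D$ rounds of
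$s'$ then satisfies $z_1>\tv_1$ and $z_2<\tv_2$. Lemma~\ref{lmm:both} turns
$\tau$ into a rewarding rational equilibrium $\rho$ with $p_1\nmid d_1(\rho)$,
and $\rho$ beats $e$. Lemma~\ref{lmm:reject} with $i=2$ and $q=p_2$ gives a
rewarding $p$-integral equilibrium, a contradiction.

\emph{Case 2: $u_2\ge\tv_2$ on $S$.} Then $w_2(\tau)=0$ by~\eqref{eq:small}.
Since $b_2(x)=\tv_2$ and $x_1(s_1)>0$, every action of player~2 earns exactly
$\tv_2$ against $s_1$. Define a new profile as follows. In the first round
player~1 plays $s_1$. Player~2 plays $s_2$ with probability
$p_2^l/(p_2^l+1)$, and $a$ otherwise. After the outcome $s$ they play $\tau$,
and after any other outcome they repeat $e$.

All first-round actions of player~2 give her surplus $0$. Player~1 has surplus
at least $w_1(\tau)/2-1$, which exceeds $1$ for small $\eta$, while a
first-round deviation gives her at most $1$. So this is an equilibrium that
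rewards player~1. It is $p$-integral for large $l$, again a contradiction.
\end{proof}

\section{Proof of the logarithmic example}\label{app:log}
We prove Theorem~\ref{thm:log}. Payoffs in this appendix are not normalized.

\subsection{The game}
Players 1 and 2 are meant to play one of the eight \emph{moves} below. In a
\emph{random} move, one of them has two actions, heads and tails, and the other
has one action. In the last two moves both have one action.
\begin{center}
\begin{tabular}{l|c|c|c|c}
move & randomizer & probability of heads & $(u_1,u_2)$ on heads & on tails\\\hline
$\mv{split}_1$ & 1 & $3/8$ & $(0,-1)$ & $(-1,0)$\\
$\mv{split}_2$ & 2 & $3/8$ & $(0,-1)$ & $(0,0)$\\
$\mv{third}_1$ & 1 & $1/3$ & $(0,1)$ & $(0,1)$\\
$\mv{third}_2$ & 2 & $1/3$ & $(0,1)$ & $(0,1)$\\
$\mv{fifth}$ & 1 & $1/5$ & $(1,0)$ & $(1,0)$\\
$\mv{toss}$ & 2 & $1/2$ & $(0,0)$ & $(0,0)$\\\hline
$\mv{idle}$ & none & & \multicolumn{2}{c}{$(0,0)$}\\
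$\mv{prize}$ & none & & \multicolumn{2}{c}{$(1,0)$}
\end{tabular}
\end{center}
Each of the two also has an action $\bot$ that belongs to no move. A pair
$(s_1,s_2)$ is \emph{matched} if both actions belong to the same move.
Unmatched pairs pay $(0,0)$, except that $(\mv{idle},\bot)$ pays $(0,1)$ and
$(\bot,\mv{prize})$ pays $(2,0)$. The other players do not affect $u_1$ or
$u_2$. Thus $\bot$ guarantees its user at least $0$ and holds the opponent to
$0$.

Define integer-valued functions $g_1,g_2$ of $(s_1,s_2)$. Let $g_1$ be the
indicator of being unmatched. On a matched pair of a random move with listed
probability $q$, let $g_2$ be $120(1-q)$ on heads and $-120q$ on tails.
Elsewhere let $g_2=0$. Independent mixed actions satisfy $\E g_1=\E g_2=0$
exactly when they play a single move with its listed probabilities.

Players 3, 4 and 5 enforce these two equations. They choose standard basis
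vectors of $\R^3$: player~3 chooses $\alpha_1,\alpha_2$, player~4 chooses
$\beta_1,\beta_2$, and player~5 chooses
$\alpha_1',\alpha_2',\beta_1',\beta_2'$. Their payoffs are
\[
u_3=\sum_{k=1}^2g_k\det(Q\beta_k,\alpha_k,\alpha_k'),\quad
u_4=\sum_{k=1}^2g_k\det(Q\alpha_k,\beta_k,\beta_k'),\quad
u_5=-u_3-u_4,
\]
where
\[
Q=\begin{pmatrix}2&1&1\\1&1&1\\1&1&1\end{pmatrix}.
\]

\begin{lmm}\label{lmm:moves}
In a rational equilibrium of $G^n$, at every on-path history players 1 and 2
play a single move with its listed probabilities.
\end{lmm}
\begin{proof}
By independence and multilinearity, the expected stage payoffs of players 3, 4
and 5 are obtained by replacing $g_k$ and all vectors by their means. We use
the same letters for the means. Each of the three can earn $0$ against any
stage profile by making the last two columns of her determinants equal. Their
on-path continuation payoffs are therefore nonnegative. These sum to $0$, so
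they all vanish, and $b_5(\sigma(h))\le0$ at every on-path $h$.

Now $b_5$ is a sum of four terms $\max_e[-g_k\det(c,y,e)]$, where $e$ ranges
over the basis vectors and $(c,y)$ is $(Q\beta_k,\alpha_k)$ or
$(Q\alpha_k,\beta_k)$. The vector $c$ is positive and $\det(c,y,c)=0$. So each
term is nonnegative, and it vanishes only if $g_k=0$ or $y$ is proportional to
$c$.

If $g_k\ne0$, it follows that $\alpha_k$ is a positive eigenvector of $Q^2$. By
Perron's theorem it is proportional to $(\sqrt2,1,1)$, the positive eigenvector
of $Q$. But the on-path stage profiles of a rational profile are rational.
Hence $g_1=g_2=0$.
\end{proof}

\subsection{Lower bound}
Let $\sigma$ be a dyadic equilibrium of $G^n$ using $\kappa$ tosses. Each
random move multiplies the probability of a history by at most $4/5$. So an
on-path play contains at most $\kappa/\log_2(5/4)\le4\kappa$ random moves.

\emph{Idling requires a factor $3$.} For on-path $h$ put
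$t(h)=\nu_3(r_1(h))+\nu_3(r_2(h))$. Both terms are nonnegative. By
Lemma~\ref{lmm:moves} and the table, player~2 has earned exactly $-t(h)$ along
$h$. She can guarantee $0$, so every on-path play ends with $t=0$, and her
continuation payoff at $h$ is $t(h)$. At $\mv{idle}$ she can obtain at least
$1$ by switching to $\bot$ for good. Hence $\mv{idle}$ is played only when
$t(h)\ge1$.

\emph{Player 1 earns $0$.} We show by backward induction that her continuation
payoff is $0$ at each on-path $h$ with $\nu_5(r_1(h))=0$. The move at such an
$h$ is not $\mv{fifth}$, since her weights are dyadic. Consider her action
heads if she randomizes, and her only action in the move otherwise. It keeps
the valuation at $0$, so by induction she earns $0$ after this round. In this
round it earns $1$ if the move is $\mv{prize}$, and $0$ otherwise. The action
is in her support, so this is her continuation payoff. Finally, the move is not
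$\mv{prize}$, since $\bot$ would then earn $2$. In particular,
$U_1(\sigma)=0$.

\emph{A large prize has positive probability.} Let player~1 follow $\sigma$ but
choose tails whenever she randomizes. She stays within her supports, so she
still earns $0$ in expectation. Consider a resulting play on which player~2
also always chooses tails. Along it $t$ stays $0$: tails creates no factor $3$,
and no $\mv{third}$ move can occur while $t=0$. So this play contains no
$\mv{idle}$, and at least $n-4\kappa$ of its rounds are $\mv{prize}$. Given
player~1's strategy, its probability is $\prod_{i\ne1}r_i\ge2^{-\kappa}$.

On every on-path play, player~1 earns at least the number of $\mv{prize}$
rounds minus $4\kappa$. Therefore
\[
0\ge2^{-\kappa}(n-4\kappa)-4\kappa,
\qquad\text{that is,}\qquad n\le4\kappa(2^\kappa+1).
\]
Hence $\Coins(n)\ge(1-o(1))\log_2n$.

\subsection{Upper bound}
In the profiles below, players 3, 4 and 5 play fixed actions and are ignored.
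Players 1 and 2 play moves with the listed probabilities, so the other three
earn $0$ in expectation whatever they do. After an unmatched pair, players 1
and 2 play $\bot$ until the end. Such a profile is an equilibrium if, at every
on-path history:
\begin{enumerate}
\item[(i)] the randomizer, if any, is indifferent between heads and tails;
\item[(ii)] the continuation payoffs of players 1 and 2 are nonnegative;
\item[(iii)] player~2's continuation payoff is at least $1$ at $\mv{idle}$, and
player~1's is at least $2$ at $\mv{prize}$.
\end{enumerate}
Repeating $\mv{toss}$ shows that $\Coins(n)\le n$. Playing $\mv{idle}$ for
$n-1$ rounds and then $\mv{third}_2$ gives the equilibrium with one random
choice.

Now let $n$ be large, and put
\[
k=\lceil\log_{8/5}n\rceil,\qquad\pi=(5/8)^k,\qquad L=n-4k-1\ge2,\qquad
\lambda=1-\pi(L-1).
\]
Then $\lambda\in[0,1]$ is a multiple of $2^{-3k}$. The first move is
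$\mv{split}_1$. After heads, play $\mv{idle}$ until the last round, which is
$\mv{third}_1$. After tails, play $\mv{toss}$ $3k$ times, and use the outcomes
to define an event of probability $\lambda$, called the \emph{bonus}. Then play
$\mv{split}_2$ until heads appears, at most $k$ times.
\begin{itemize}
\item If heads appears, play $\mv{idle}$ until the last round, which is
$\mv{third}_2$. With the bonus, replace the last $\mv{idle}$ by $\mv{fifth}$.
\item If not, $L$ rounds remain. Play $\mv{prize}$ $L-1$ times and then
$\mv{fifth}$. Without the bonus, replace the first $\mv{prize}$ by $\mv{toss}$.
\end{itemize}
Player~2 earns a total of $0$ on every on-path play, so she is always
indifferent. Her continuation payoff is always $0$ or $1$, and it is $1$ at
$\mv{idle}$. In the first round, player~1 earns $0$ from heads and
$-1+\lambda+\pi(L-1)=0$ from tails. Her later random choices affect nothing,
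and her later payoffs are nonnegative. Each $\mv{prize}$ is eventually followed
by $\mv{fifth}$, so her continuation payoff there is at least $2$. Conditions
(i)--(iii) hold.

On every branch, each denominator $3$ or $5$ cancels against the numerator of
an earlier split by the same player. So player~1's weights are multiples of
$1/8$, and player~2's are multiples of $2^{-(6k+1)}$. Hence
$\Coins(n)\le6k+4=O(\log n)$, which completes the proof of
Theorem~\ref{thm:log}. \qed

\end{document}
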